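\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cov}{\mathrm{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Does Finding a Hidden Group of Constraints Need the Nibble?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a Dantzig--Wolfe reformulation can amount to locating $w$ out of $k$ constraint families that raise the bound only jointly, by evaluations of at most $s$ families each. \citet{lian} determined the deterministic cost of this search up to a factor $1+o(1)$, both without a prediction and with a prediction that misses $e$ families. Their result contains R\"odl's theorem on asymptotically optimal coverings. They cite that theorem, and its standard proofs analyze a random process such as the nibble. We prove their result in full, R\"odl's theorem included, by polynomial interpolation and counting. The blocks of our covering are graphs of polynomials with a prescribed top coefficient and one linear condition on the constant term. A single identity shows that all but an arbitrarily small share of the sets to be covered lie in exactly one block. The construction and its proof take about a page.
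\end{abstract}

\section{Introduction}\label{sec:intro}

A Dantzig--Wolfe (DW) reformulation tightens the relaxation of a mixed-integer program by convexifying some of its constraint families. It can happen that $w$ families improve the bound together while no proper subset of them does. A method that sees only bounds must then search for this group. The main result of \citet{lian}, their Theorems~1 and~2, gives the cost of the search when each evaluation involves at most $s$ of the $k$ families. Without a prediction, it is $(1+o(1))\binom kw/\binom sw$. With a prediction that misses $e$ members, it is $(1+o(1))\,v_e\binom{k-w}{e}$ for an explicit constant $v_e$, and one staged search achieves this for all $e$ at once.

Only one step of their proof is hard. It is the theorem of \citet{rodl} that, for fixed $t\le a$, the $t$-subsets of an $n$-set can be covered by $(1+o(1))\binom nt/\binom at$ sets of size $a$. The step cannot be bypassed. When $e=w$, the last stage of the search covers all $w$-sets outside the prediction and $v_w=1/\binom sw$, so the result implies R\"odl's theorem in turn. A substantially simpler proof of the result therefore has to be a simpler proof of that theorem. This paper makes two contributions.
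\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Coverings from interpolation.} We split the points into $m$ equal parts and write down blocks of size $a$ that contain every $t$-set meeting $t$ different parts exactly once (Proposition~\ref{prop:design}). The other $t$-sets form a share $O(1/m)$ of all, and R\"odl's theorem follows (Proposition~\ref{prop:rodl}). There is no random process, concentration estimate, or iteration. The only algebra used is division by a monic polynomial and the Vandermonde determinant.
\item \textbf{A self-contained proof of the search bounds.} We derive every part of both theorems, with the same constants and equality cases (Theorems~\ref{thm:cover} and~\ref{thm:pred}). No proof below relies on a cited result.
\end{itemize}

\section{Related Literature}\label{sec:related}

\paragraph{Asymptotically optimal coverings.}
R\"odl's theorem settled a conjecture of \citet{eh}. Its proof, the nibble, selects blocks in many small random rounds and shows that the uncovered sets stay evenly distributed after each round. \citet{spencer85}, \citet{fr}, and Pippenger streamlined and generalized it; see \citet[Section~4.7]{as} and the survey of \citet{kang}. \citet{spencer95} and \citet{rt} analyzed the random greedy algorithm instead. The compact version of this analysis by \citet{gkps} passes from a Poisson process to a dependence tree, compares the tree with a branching process, and solves a differential equation. The short proof of the existence of designs by \citet{keevash} also includes the analysis of a random removal process. \citet{kuzjurin} gave a fast algorithm that computes individual blocks of asymptotically optimal packings. The thesis of \citet{martin} contains a further proof of R\"odl's theorem, which its abstract describes as elementary.

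\paragraph{Algebraic designs.}
Graphs of polynomials of degree less than $t$ solve the case $m=a$ of our problem, as in the orthogonal arrays of \citet{bush}. The closest earlier idea for $m>a$ is block spreading, due to \citet{wilson} for $t=2$ and extended to larger $t$ by \citet{blanchard}, \citet{mrc}, and \citet{mohacsy}. It replaces each point of a design by a vector space over a finite field, and thereby turns a design that covers each $t$-set several times into a group divisible design that covers each transversal $t$-set once. Proposition~\ref{prop:design} follows this principle, and we claim neither the principle nor the existence of such designs as new. Our contribution is a closed formula for the blocks. It handles any multiplicity in one step, is verified in a few lines, and gives part sizes dense enough to yield R\"odl's theorem for all $n$.

\paragraph{Search with predictions.}
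The oracle model, the staged search, and the statements in Section~\ref{sec:cost} belong to \citet{lian}. So do the odd-cycle program, the reduction of search to covering, and the double count behind the constant $v_e$. We reprove these elementary steps with small shortcuts. The logarithmic covering bound is that of \citet{stein} and \citet{lovasz}, and we prove it by the usual charging argument \citep{chvatal}.

\section{Relaxations and Queries}\label{sec:model}

Consider a feasible mixed-integer program $\min\{cx:x\in X\}$ with bounded variables, whose rows are divided into a set $F$ of $k$ families. Write $\LP$ for the feasible region of its linear relaxation. For $T\subseteq F$, obtain $X_T$ from $X$ by dropping the rows of the families outside $T$. The DW bound and the \emph{gain} of $T$ are
\[
z(T)=\min\{cx:x\in\LP\cap\conv(X_T)\},\qquad g(T)=z(T)-z(\emptyset).
\]
The permitted queries form a collection $\cT$ of subsets of $F$ that is closed under taking subsets, usually $\cT_s=\{T:|T|\le s\}$. A method chooses queries adaptively and learns their gains. Its \emph{cost} is the position of its first query that maximizes $g$ over $\cT$. A \emph{hidden group} is a $w$-set $W\in\cT$. Its gain function $g_W$ equals $\frac12$ on the supersets of $W$ and $0$ elsewhere.

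A collection of sets, called blocks, \emph{covers} a set if some block contains it. Let $N(\cT,w)$ be the fewest members of $\cT$ that cover all $w$-sets in $\cT$. Let $\cov(n,a,t)$ be the fewest blocks of size at most $a$ that cover all $t$-subsets of an $n$-set. Thus $\cov(n,a,t)=0$ for $t>n$, and $\cov(n,a,0)=1$, where we use the empty block. Deleting a point from all blocks shows that $\cov(n,a,t)$ is nondecreasing in $n$.

\section{The Cost of Finding a Hidden Group}\label{sec:cost}

Throughout, $2\le w\le s<k$, and asymptotic statements about the search refer to fixed $s$ and $w$ as $k\to\infty$. The next two theorems are Theorems~1 and~2 of \citet{lian}.

\begin{theorem}[no prediction]\label{thm:cover}
Put $\rho=\binom kw/\binom sw$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item Each $g_W$ is the gain function of a binary program with $k$ families. One can take the edge formulation of stable set, with objective $\min-\sum_vx_v$, on a vertex-disjoint union of an odd cycle and $k-w$ paths. The cycle is cut into $w$ paths, the families of $W$, and the remaining paths are the other families.
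\item The least worst-case cost of a deterministic method is $N(\cT,w)$, and a minimum covering achieves it. On $\cT_s$, each randomized method has expected cost above $\rho/2$ for some $W$.
\item We have $\rho\le\cov(k,s,w)\le\bigl(1+\ln\binom sw\bigr)\rho$ and $\cov(k,s,w)=(1+o(1))\rho$. Running through minimum coverings of the $j$-sets for $j=1,2,\dots$ requires no knowledge of $w$ and costs at most $\sum_{j=1}^w\cov(k,s,j)=(1+o(1))\cov(k,s,w)$.
\item Greedy selection, which adds a single family whenever this raises the gain, never leaves $\emptyset$ on $g_W$.
\end{enumerate}
\end{theorem}

Now let $\cT=\cT_s$, and let a \emph{prediction} $P\subseteq F$ with $|P|=w$ be given. It has $e=|W\setminus P|$ \emph{misses}.

\begin{definition}[staged search]\label{def:staged}
For $0\le j\le w$, a \emph{$j$-cover} is a collection $\cK$ of subsets of $P$, each of size at most $s-j$, that covers all $(w-j)$-subsets of $P$. Taking minima over the $j$-covers, put
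\[
v_j=\min_{\cK}\sum_{A\in\cK}\binom{s-|A|}{j}^{-1},\qquad
q_j=\min_{\cK}\sum_{A\in\cK}\cov(k-w,s-|A|,j).
\]
The first sum is the \emph{weight} of $\cK$. Stage $j$ uses a $j$-cover $\cK$ that attains $q_j$. For each $A\in\cK$, it queries the sets $A\cup B$, where $B$ runs over a minimum covering of the $j$-subsets of $F\setminus P$ by blocks of size at most $s-|A|$. The \emph{staged search} performs stages $0,1,\dots,w$ in this order.
\end{definition}

\begin{theorem}[a prediction with $e$ misses]\label{thm:pred}
Let $M_e$ be the maximum of $f_e(a)=\binom a{w-e}\binom{s-a}e$ over the integers $a$ with $w-e\le a\le\min(w,s-e)$, and let $L_e=\binom we\binom{k-w}e/M_e$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt]
\item \emph{Upper bound.} The staged search, which does not depend on $e$, costs at most $q_0+\dots+q_e$.
\item \emph{Lower bounds.} On the groups with $e$ misses, and even if $e$ is known, each deterministic method has worst-case cost at least $v_e\binom{k-w}e$, and each randomized method has expected cost above $L_e/2$ for some group. Moreover, $L_e\le v_e\binom{k-w}e$. Equality holds if $e=w$, with $v_w=1/\binom sw$, and if $e(s+1)\le w(s-w+1)$, with $v_e=1/\binom{s-w}e$.
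\item \emph{Optimality.} We have $q_0+\dots+q_e=(1+o(1))\,v_e\binom{k-w}e=\Theta(k^e)$. For $e=w$, this sum is at most $\cov(k,s,w)+O(k^{w-1})$.
\end{enumerate}
\end{theorem}

A method receives only zeros until it succeeds, so its queries form a fixed list that must cover the possible groups. The lower bounds then come from counting. The matching upper bounds in the two parts (c) need coverings with almost no overlap, which the next section supplies. All proofs are in Appendix~\ref{app:proofs}.

\section{Coverings from Interpolation}\label{sec:method}

Fix $1\le t\le a\le m$ and write $[m]=\{1,\dots,m\}$. The points will be $[m]\times R$ for a finite commutative ring $R$. A set of points is \emph{transversal} if its first coordinates are distinct. Each $t$-set $I\subseteq[m]$ lies in
\[
\lambda=\binom{m-t}{a-t}
\]
sets $S\subseteq[m]$ of size $a$. For each $I$, number these sets in any order by labels $\ell(I,S)\in\{0,\dots,\lambda-1\}$. A transversal $t$-set over $I$ has to select one of them as the support of its block. It will do so through the constant term of its interpolating polynomial.

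\paragraph{The ring.}
Let $r\ge2$ be a multiple of $\lambda$. With an indeterminate $u$, put
\[
b_i=u^{2^{i-1}}\quad(i\in[m]),\qquad
D=1+u^{2^{m+1}}\prod_{i<j}(b_j-b_i),\qquad
R=(\Z/r\Z)[u]/(D).
\]
The polynomial $D$ is monic, and its degree $d\ge2^{m+1}$ depends only on $m$. So every element of $R$ has a unique representative of degree less than $d$, and $|R|=r^d$. Let $\varphi:R\to\Z/\lambda\Z$ be the additive map that returns the coefficient of $u^{2^m}$ in this representative, reduced modulo $\lambda$.

\paragraph{The blocks.}
Write $\nu(I)=\sum_{i\in I}2^{i-1}$, so that $\prod_{i\in I}b_i=u^{\nu(I)}$. For each $a$-set $S\subseteq[m]$, store the labels of $S$ as the coefficients of one ring element,
\[
y_S=\sum_{J\subseteq S,\ |J|=t}\ell(J,S)\,u^{2^m-\nu(J)}.
\]
The blocks over $S$ are the sets
\begin{equation}\label{eq:blocks}
\{(i,p(-b_i)):i\in S\},\qquad\text{where}\quad p(\xi)=y_S\,\xi^t+p_{t-1}\xi^{t-1}+\dots+p_0\in R[\xi]\quad\text{and}\quad\varphi(p_0)=0.
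\end{equation}

\begin{proposition}[exact design]\label{prop:design}
Every transversal $t$-subset of $[m]\times R$ lies in exactly one of the blocks \eqref{eq:blocks}.
\end{proposition}

Through $t$ given points over $I$ passes one polynomial with top coefficient $y_S$ for each $S\supseteq I$. Changing the top coefficient from $0$ to $y_S$ shifts $\varphi(p_0)$ by the label $\ell(I,S)$. Hence exactly one $S$ passes the test $\varphi(p_0)=0$. Since almost all $t$-sets are transversal when $m$ is large, we obtain the following.

\begin{proposition}[R\"odl's theorem]\label{prop:rodl}
For fixed $1\le t\le a$ and $n\to\infty$, $\cov(n,a,t)=(1+o(1))\binom nt/\binom at$.
\end{proposition}

\begin{example}[pairs in triples]
Let $(t,a,m)=(2,3,4)$, so that $\lambda=2$ and $\varphi$ reads the coefficient of $u^{16}$ modulo $2$. Labeling the two triples through each pair in lexicographic order gives
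\[
y_{123}=0,\qquad y_{124}=u^{13},\qquad y_{134}=u^{11}+u^7,\qquad y_{234}=u^{10}+u^6+u^4.
\]
Take points $(1,x_1)$ and $(4,x_4)$, and let $h$ be the polynomial of degree at most one with $h(-b_1)=x_1$ and $h(-b_4)=x_4$. Since $b_1b_4=u^9$, the candidate polynomials over $124$ and $134$ have constant terms $h(0)+u^{22}$ and $h(0)+u^{20}+u^{16}$. The pair lies in a block over $124$ if $\varphi(h(0))=0$, and in a block over $134$ if $\varphi(h(0))=1$.
\end{example}

\section{Discussion}\label{sec:discussion}

\paragraph{Why the proof is short.}
The nibble and the random greedy algorithm build a covering step by step, and most of their analysis controls the effect of earlier choices on later ones. The blocks \eqref{eq:blocks} are defined all at once and never overlap in a $t$-set. The only estimate left is the chance that two points fall into the same part. Working over a ring also removes the need for primes: $D$ is chosen to make the required differences invertible, and $r$ may be any large multiple of $\lambda$.

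\paragraph{Scope.}
The parts have size doubly exponential in $m$, so our $o(1)$ decays more slowly than that of \citet{gkps}, and the construction is not meant for practical values of $k$. Theorems~\ref{thm:cover} and~\ref{thm:pred} assert no rate, so they lose nothing. Unlike the nibble, the argument does not give matchings in general hypergraphs. Our comparison of simplicity is with the nibble and random greedy proofs. We have seen only the abstract of \citet{martin}, and we describe the block-spreading papers from memory, so we offer no line-by-line comparison with those. The extensions of \citet{lian} to several groups, prices, and evaluation costs are not reproved here.

\section{Conclusion}\label{sec:conclusion}

The sharp cost of finding a hidden group of constraint families, with or without a prediction, rests on asymptotically optimal coverings. Such coverings can be written down by one formula and checked by interpolation. The whole result therefore has a short elementary proof that does not need the nibble.

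\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Let $E=\{(i,x_i):i\in I\}$ with $|I|=t$. Since $D=0$ in $R$, each difference $b_j-b_i$ with $i\ne j$ divides $-1$ and is a unit. The Vandermonde determinant of the nodes $-b_i$, $i\in I$, is therefore a unit. So exactly one $h\in R[\xi]$ of degree less than $t$ satisfies $h(-b_i)=x_i$ for all $i\in I$.

A block given by $S$ and $p$ contains $E$ if and only if $S\supseteq I$ and $p(-b_i)=x_i$ for all $i\in I$. The polynomial $p-y_S\prod_{i\in I}(\xi+b_i)$ has degree less than $t$ and agrees with $p$ at these nodes. For each $S\supseteq I$, the interpolation conditions thus hold precisely for
\[
p=h+y_S\prod_{i\in I}(\xi+b_i).
\]
The constant term of this polynomial is
\[
p_0=h(0)+y_S\,u^{\nu(I)}=h(0)+\sum_{J\subseteq S,\ |J|=t}\ell(J,S)\,u^{2^m+\nu(I)-\nu(J)}.
\]
The map $\nu$ is injective with values in $[0,2^m)$. Every exponent in the sum is therefore less than $2^{m+1}\le d$, so no reduction modulo $D$ occurs, and the exponent equals $2^m$ only for $J=I$. Hence
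\[
\varphi(p_0)=\varphi(h(0))+\ell(I,S)\qquad\text{in }\Z/\lambda\Z.
\]
As $S$ runs over the $a$-sets containing $I$, the label $\ell(I,S)$ takes each residue once, while $h$ stays fixed. So $\varphi(p_0)=0$ for exactly one $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rodl}]
A block covers at most $\binom at$ sets of size $t$, so $\cov(n,a,t)\ge\binom nt/\binom at$. For the upper bound, fix $m\ge a$, which fixes $\lambda$ and $d$. Let $r\ge2$ be the least multiple of $\lambda$ with $n':=mr^d\ge n$. For large $n$, we have $m(r-\lambda)^d<n$, so $n'/n\to1$.

Each block \eqref{eq:blocks} contains $\binom at$ sets of size $t$, all transversal. By Proposition~\ref{prop:design}, there are at most $\binom{n'}t/\binom at$ blocks, and they cover all transversal $t$-sets. At most a share $1/m$ of the pairs of points have equal first coordinates, so at most a share $\binom t2/m$ of the $t$-sets are not transversal. Add each of these as a block of its own. Since $\cov(n,a,t)\le\cov(n',a,t)$, we get
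\[
\limsup_{n\to\infty}\frac{\cov(n,a,t)}{\binom nt}\le\frac1{\binom at}+\frac1m\binom t2 .
\]
Now let $m\to\infty$.
\end{proof}

\begin{lemma}[searching is covering]\label{lem:list}
Suppose that the hidden group is known to lie in a nonempty collection $\cH\subseteq\cT$ of $w$-sets. The least worst-case cost of a deterministic method equals the fewest members of $\cT$ that cover all sets of $\cH$. If no member of $\cT$ contains more than $M$ sets of $\cH$, each randomized method has expected cost above $|\cH|/(2M)$ for some $W\in\cH$.
\end{lemma}

\begin{proof}
All answers before the first success are $0$. A deterministic method is therefore a list $T_1,T_2,\dots$, and its cost on $W$ is the least $i$ with $W\subseteq T_i$. This proves the first claim. Sort $\cH$ by increasing cost. The $j$th set costs at least $j/M$, so the mean cost over $\cH$ is at least $(|\cH|+1)/(2M)$. A randomized method is a random list, so the mean of its expected costs obeys the same bound.
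\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
(a) Give the cycle $2n+1\ge w$ vertices. Each edge $vv'$ has the row $x_v+x_{v'}\le1$. The program splits over the components of the graph. On a separate path with $j$ vertices, adding alternate rows, and one bound $x_v\le1$ if $j$ is odd, gives $\sum x_v\le\lceil j/2\rceil$. A stable set attains this, so these paths contribute no gain. On the cycle, adding all rows gives $\sum x_v\le n+\frac12$, which the point of $\LP$ with all entries $\frac12$ attains. If $W\not\subseteq T$, the cycle edges of $T$ lie on a path through all vertices of the cycle. That point is the midpoint of the incidence vectors of the two color classes of this path, so it remains feasible and $g(T)=0$. If $W\subseteq T$, the optimum on the cycle is the size $n$ of a largest stable set, and $g(T)=\frac12$.

(b) Apply Lemma~\ref{lem:list} to all $w$-sets in $\cT$, with $M=\binom sw$ when $\cT=\cT_s$.

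(c) The lower bound and the asymptotics were shown in the proof of Proposition~\ref{prop:rodl}. The coverings with $j<w$ add at most $\sum_{j<w}\binom kj=O(k^{w-1})$ queries. For the logarithmic bound, repeatedly choose an $s$-set that contains the most uncovered $w$-sets, and divide a charge of $1$ equally among those sets. Fix any $s$-set and list its $w$-subsets from the last covered to the first. Just before the $j$th is covered, at least $j$ of them are uncovered, so its charge is at most $1/j$. Each $s$-set thus contains a charge of at most $1+\ln\binom sw$. Averaged over all $s$-sets, the charge contained is the total charge divided by $\rho$, and the total charge is the number of chosen blocks.

(d) Since $w\ge2$, $g_W$ vanishes on all singletons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Write $n=k-w$.

(a) In stage $e$, some $A\in\cK$ contains $W\cap P$, and some block $B$ used with this $A$ contains $W\setminus P$. The query $A\cup B$ has size at most $s$ and contains $W$.

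(b) Let $\cH$ consist of the $\binom we\binom ne$ groups with $e$ misses. Suppose that a collection $\mathcal Q\subseteq\cT_s$ covers them. Let each $T\in\mathcal Q$ pay $\binom{s-|T\cap P|}{e}^{-1}$ to each $e$-subset of $T\setminus P$. Then $T$ pays at most $1$ in total. For a fixed $e$-set $Y\subseteq F\setminus P$, the sets $T\cap P$ with $Y\subseteq T\in\mathcal Q$ form an $e$-cover, so $Y$ receives at least $v_e$. Hence $|\mathcal Q|\ge v_e\binom ne$. Next, a query with $a$ members in $P$ contains at most $f_e(a)$ sets of $\cH$. For all $0\le a\le w$ we have $f_e(a)\le M_e$, because $f_e$ vanishes at those $a$ outside the range that defines $M_e$. Lemma~\ref{lem:list} now gives both lower bounds.

The inequality $f_e(|A|)\le M_e$ also shows that every $e$-cover $\cK$ has weight
\begin{equation}\label{eq:weight}
\sum_{A\in\cK}\binom{s-|A|}e^{-1}\ge\frac1{M_e}\sum_{A\in\cK}\binom{|A|}{w-e}\ge\frac1{M_e}\binom we ,
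\end{equation}
which gives $L_e\le v_e\binom ne$. For equality, it suffices to exhibit a cover whose weight is the right side of \eqref{eq:weight}. If $e=w$, then $M_w=f_w(0)=\binom sw$, and $\{\emptyset\}$ is such a cover. Suppose that $e(s+1)\le w(s-w+1)$. Since $w<s+1$, this gives $e\le s-w$, so $\{P\}$ is an $e$-cover of weight $1/\binom{s-w}e$. The hypothesis can be rewritten as $w^2\le(w-e)(s+1)$. For $w-e<a\le w$, it yields
\[
\frac{f_e(a)}{f_e(a-1)}=\frac{a\,(s-a+1-e)}{(a-w+e)(s-a+1)}=1+\frac{(w-e)(s+1)-aw}{(a-w+e)(s-a+1)}\ge1 .
\]
Thus $M_e=f_e(w)=\binom we\binom{s-w}e$, and $\{P\}$ attains \eqref{eq:weight}.

(c) We have $q_0=v_0=1$. For $j\ge1$, the $j$-covers form a finite nonempty set that does not depend on $k$, and each has positive weight. Applying Proposition~\ref{prop:rodl} to each term of the sum that defines $q_j$ gives $q_j=(1+o(1))\,v_j\binom nj=\Theta(k^j)$. The last term therefore dominates $q_0+\dots+q_e$. Finally, the $w$-cover $\{\emptyset\}$ gives $q_w\le\cov(n,s,w)\le\cov(k,s,w)$, and the earlier stages add $O(k^{w-1})$.
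\end{proof}

\end{document}
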